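# Why MSSP Scales Mixture-of-Experts: From Stacked Experts to a Short Proof of Maximal Scale Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara et al. (2026) proposed the Maximally Scale-Stable Parameterization (MSSP) for Mixture-of-Experts (MoE) networks. Using heuristic power counting and dynamical mean field theory (DMFT), they argued that it keeps the forward, backward and aggregation terms of training at order one. We give a short rigorous proof. It treats their three scaling regimes, SGD and Adam together, at any fixed depth, with nonlinear experts and top-$K$ sigmoid routing. Once the experts are stacked, MSSP becomes a single update rule for a dense gated network. One lemma on Gaussian matrices then controls the terms that contain initial weights, and one sign argument controls those that contain weight updates. The upper bounds hold at every fixed step for all learning-rate multipliers. The matching lower bounds hold when the first two steps use sufficiently small, width-independent multipliers.

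## 1 Introduction

Hyperparameters tuned on a small network help with a large one only if the two train alike. For dense networks, the maximal update parameterization ($\mu$P) arranges this by keeping every feature update of order one (Yang and Hu, 2021; Yang and Littwin, 2023). Vankadara et al. (2026) observed that in MoEs, $\mu$P lets parts of the sum over experts vanish, and they introduced MSSP as a repair. Their main result, Result 2, says that MSSP balances all terms, apart from a divergence of the individual expert outputs in one regime.

Their derivation expands three forward and three backward passes term by term. It does so separately for two regimes, in one block of linear experts that are all active. A path-integral DMFT for each regime supports it at a physical level of rigor, and Adam is treated heuristically. We ask:

*Can maximal scale stability be proved without following each term and without computing the limit?*

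**Main Contributions.** We show that it can, in three steps.

- **One network for all regimes.** Stacking the experts reduces MSSP to one update rule (Section 4).
- **One induction for the initial weights.** Training multiplies each Gaussian matrix by only boundedly many vectors. A new direction produces fresh noise, and fresh noise produces a new direction (Appendices A and B).
- **One inequality for the updates.** The pairing $\langle\delta,\Delta W\xi\rangle$ of a layer's gradient, update and input is nearly a sum of terms of one sign. It bounds the forward and backward effective terms at once (Appendix C).

**Closest earlier work.** The parameterization, the desiderata and the statement are due to Vankadara et al. (2026), none of whose lemmas we use. Jiang et al. (2026) and Chaintron et al. (2026) derive formal MoE limits under other scalings. Peng et al. (2026) match an MoE to a dense layer of the same active width, which is close to our stacking. Operator-norm bounds and rank-one alignment come from Yang et al. (2023), whose elementary argument assumes that terms do not cancel. Pairing a feature update with the backward signal appears in Chizat and Netrapalli (2024).

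Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011), and it underlies Tensor Programs. We reprove the little we need and invoke no master theorem. Our Lemma 1(ii) is in the spirit of the query lower bounds of Braverman et al. (2020). Our induction resembles that of Chen et al. (2025), who carry non-degeneracy through the passes of an infinite-width MLP.

## 2 Setting: Network, Regimes and Parameterization

**Norms.** On $\mathbb R^k$ put $\langle e,e'\rangle=\frac1k\sum_je_je'_j$ and $\|e\|_q=(\frac1k\sum_j|e_j|^q)^{1/q}$. Thus $\|e\|=\|e\|_2$ is the RMS norm, and the adjoint of $W\in\mathbb R^{m\times k}$ is $W^*=\frac kmW^\top$. Per-expert families are measured in RMS over the experts as well. Products of vectors are coordinatewise.

Bounds hold with probability tending to one as the width grows. We write $X=O(1)$ for $\|X\|\le C$ and $X=\Theta(1)$ for $c\le\|X\|\le C$. The positive constants $c,C$ do not depend on width. Finally, $\Delta X_t=X_t-X_0$.

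**Architecture.** Let $h^0=Ex\in\mathbb R^N$, with $x\in\mathbb R^D$ and $D$ fixed. Block $l\le L$ has $M$ experts of width $N_e$. From $h=h^{l-1}$ it computes
$$\psi=Qh,\quad u_i=U_ih,\quad a_i=\varphi(u_i),\quad o_i=V_ia_i,\quad y=\operatorname{avg}_i p_io_i,\quad h^l=\gamma h+y.$$
Here $\gamma\in\{0,1\}$ switches the residual connection. The output is $f=W^{\rm out}h^L=\langle w,h^L\rangle$.

The gates are $p_i=\lambda\mathbf 1_{i\in S}\,\sigma(\psi_i)$, where $\sigma$ is the sigmoid and $S$ holds the $K$ largest logits. The factor $\lambda\asymp1$ absorbs $M/K$ and $1/L$, and the temperature is absorbed into $Q$. Backpropagation holds $S$ fixed, and we write $p_i'=\lambda\mathbf 1_{i\in S}\,\sigma'(\psi_i)$.

**Scaling regimes.** As $N\to\infty$, the regimes are:

- (I) $N_e\asymp N$, with $M,K$ fixed.
- (II) $M\asymp K\asymp N$, with $N_e$ fixed.
- (III) $N_e\asymp M\asymp K\asymp N$.

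In Regime I the router starts at zero, so $K<M$ requires a tie-breaking rule. There we add fixed distinct offsets to the logits when ranking them.

**MSSP.** Weights are initialized as independent centered Gaussians, except that in Regime III the experts of a block share their initial weights. Up to constant multipliers, the prescription reads as follows.

| Layer | Initial variance | SGD rate | Adam rate | Adam $\epsilon$ |
|---|---|---|---|---|
| $E$ | $1/D$ | $N$ | $1/D$ | $1/N$ |
| $Q$ | $0$ in I; $1/N$ in II, III | $M/N$ | $1/N$ | $1/M$ |
| $U_i$ | $1/N$ | $MN_e/N$ | $1/N$ | $1/(MN_e)$ |
| $V_i$ | $1/N_e$ in I, III; $M/N_e$ in II | $MN/N_e$ | $1/N_e$ | $1/(MN)$ |
| $W^{\rm out}$ | $s^2/N^2$ | $1/N$ | $1/N$ | $1$ |

Vankadara et al. list $s>0$ in their table and use $s=0$ in their signal propagation analysis of MSSP. We cover both. The rate of layer $W$ at step $t$ carries a constant multiplier $\eta_{W,t}>0$. Layers other than the readout are called *hidden*.

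**Standing assumptions.**

- **(A1)** The activation $\varphi$ is Lipschitz, and $\varphi'$ has finitely many discontinuities. Either $\varphi'\ge c$ on a half-line, or $\varphi'$ is continuous and positive. Moreover $\mathbb E[X\varphi(X)\varphi'(X)]>0$ for every nondegenerate centered Gaussian $X$.
- **(A2)** Step $t$ uses one input $x_t$ and a $C^1$ loss $\ell_t$, the same for $t=0,1,2$. Consecutive inputs satisfy $\langle x_t,x_{t+1}\rangle\ne0$ for SGD and $\langle\operatorname{sign}x_t,x_{t+1}\rangle\ne0$ for Adam.
- **(A3)** Training does not stall: $\chi_t:=\ell_t'(f_t)=\Theta(1)$, and $w_2=\Theta(1)$ if $s=0$.

The identity, ReLU, GELU, SiLU and tanh satisfy (A1). Its last condition holds for them because $\varphi(\zeta)^2+\varphi(-\zeta)^2$ increases on $\zeta>0$. The original expansion repeats one example, which is a case of (A2). It assumes the first half of (A3) and tacitly uses the second. Both halves are automatic for the logistic loss.

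## 3 The Desiderata and the Main Result

For a weight matrix $W$, let $\xi$ be its input. Let $\delta$ be the gradient of $f$ at its output, multiplied by the number of output coordinates, counted over all experts. We write $g_i$ for the $\delta$ of $U_i$.

> **Maximal Scale Stability Desiderata.** The following quantities should be of order one.
>
> 1. *Forward.* The activations $h^l,\psi,\sigma(\psi),u,a,o,y,f$ and their updates. For each $W$, the propagating update $W_0\Delta\xi$, the effective update $\Delta W\xi$, and the optimizer input $\chi\delta\xi^\top$.
> 2. *Backward.* For each $W$ after the embedding, $W_0^*\delta$ and $\Delta W^*\delta$.
> 3. *Aggregation.* The averages over experts of $p_iV_{i,0}a_{i,0}$, $\ p_iV_{i,0}\Delta a_i$, $\ p_i\Delta V_ia_i$, and of $U_{i,0}^*g_{i,0}$, $\ U_{i,0}^*\Delta g_i$, $\ \Delta U_i^*g_i$.

Some terms vanish by construction and are exempt from lower bounds. These are $E_0\Delta x$, the terms containing $Q_0$ in Regime I, and those containing $w_0$ or $g_0$ when $s=0$.

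We say that training uses *warm-up* if the multipliers of steps $0$ and $1$ are sufficiently small constants, independent of width. For $s=0$, one threshold serves all layers. For $s>0$, the multipliers are chosen small in succession: first the readout's, then those of the last block's $V_i$, then the rest. Later multipliers are arbitrary.

> **Theorem (MSSP for MoEs; Result 2 of Vankadara et al.).** Assume (A1)–(A3). Fix any depth, any of Regimes I–III, and SGD or Adam.
>
> **(a)** For all multipliers and every fixed $t$, each quantity in the desiderata is $O(1)$.
>
> **(b)** With warm-up, each non-exempt quantity is $\Theta(1)$. If $s=0$, this holds at $t=2$. If $s>0$, it holds at $t=1$, except that the router in Regimes I and III is measured at $t=2$.
>
> The only exceptions are in Regime II. There the per-expert terms $o_i$, $\Delta o_i$, $V_{i,0}\Delta a_i$ and $U_{i,0}^*g_i$ satisfy (a) and (b) after division by $\sqrt M$. Their aggregates need no rescaling.

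The last exception mirrors the forward ones. It does not appear in the original, which follows that term only after aggregation.

**The role of warm-up.** Result 2 concerns exponents and leaves the constants unspecified. Following Yang and Hu (2021), non-vanishing in such statements is required for *some* training routine, and (b) provides a family of them. Some condition is necessary for (b), as Section 5 shows.

## 4 One Dense Network for All Three Regimes

Stack the experts into $U=[U_1;\dots;U_M]$ and $V=\frac1M[V_1\ \cdots\ V_M]$, and let $p_i$ act on all coordinates of expert $i$. A block becomes
$$\psi=Qh,\qquad u=Uh,\qquad v=p\,\varphi(u),\qquad y=Vv.$$
Starting from $d^L=w$, its backward pass is
$$b=V^*d^l,\quad g=p\,\varphi'(u)\,b,\quad r_i=p_i'\langle a_i,b_i\rangle,\quad d^{l-1}=\gamma d^l+Q^*r+U^*g. \tag{1}$$
The pairs $(\xi,\delta)$ of $E,Q,U,V,W^{\rm out}$ are $(x,d^0)$, $(h,r)$, $(h,g)$, $(v,d^l)$ and $(h^L,1)$. The six aggregates are ordinary matrix–vector products:
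$$V_0(pa_0),\quad V_0(p\Delta a),\quad\Delta Vv,\qquad U_0^*g_0,\quad U_0^*\Delta g,\quad\Delta U^*g.$$

**One update rule.** The factor $1/M$ in $V$ divides the SGD rate of $V_i$ by $M^2$, divides its Adam rate by $M$, and multiplies its $\epsilon$ by $M$. Every row of the table now says the same thing: an $m\times k$ matrix has SGD rate $m/k$, Adam rate $1/k$ and $\epsilon\asymp1/m$. Its loss gradient is $\chi\delta\xi^\top/m$, so
$$W_{t+1}=W_t-\frac{\eta_{W,t}}k\,\Psi_t(\chi_0\delta_0\xi_0^\top,\dots,\chi_t\delta_t\xi_t^\top). \tag{2}$$
The entrywise map $\Psi_t$ does not depend on width. For SGD it returns its last argument. For Adam it is the usual bias-corrected ratio with a constant $\epsilon>0$.

In both cases $\Psi_t$ is Lipschitz and vanishes at zero. As long as the $\chi_{t'}$ are bounded, we therefore have, coordinatewise,
$$|\Delta W_te|\le C\|e\|\sum_{t'<t}\|\xi_{t'}\|\,|\delta_{t'}|,\qquad|\Delta W_t^*e|\le C\|e\|\sum_{t'<t}\|\delta_{t'}\|\,|\xi_{t'}|. \tag{3}$$
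The constant is proportional to the largest multiplier of $W$ so far. The same bounds hold for $U_i$ and $V_i$, with the pairs $(h,g_i)$ and $(v_i,d^l)$.

**One initialization.** Let $J$ be the identity in Regimes I and II. In Regime III, let $J$ copy a vector to all experts, so that $J^*$ averages over them. Then $J$ is an isometry and
$$U_0=J\bar U,\qquad V_0=\bar VJ^*. \tag{4}$$
The matrices $\bar U$, $\bar V$ and, outside Regime I, $Q_0$ are independent Gaussian matrices. Each has both sides $\asymp N$ and entries of variance $\asymp1/N$.

So the two corrections in MSSP, a larger variance in Regime II and tied experts in Regime III, have the same effect. Each puts a single well-scaled Gaussian matrix behind the sum over experts. The appendices prove the theorem from (1)–(4).

## 5 Discussion

The proof explains why neither Adam nor top-$K$ routing changes the exponents. Gaussian conditioning does not depend on how a vector was computed, and the effective terms depend mainly on the signs of the first update.

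**Limitations.** Warm-up is not needed for the hidden propagating updates (Appendix B). Its purpose is to exclude cancellations. For SGD with $s=0$ and arbitrary multipliers, a hidden layer satisfies
$$\Delta W_2\xi_2=-\eta_{W,1}\chi_1\langle\xi_0,\xi_2\rangle\delta_1,\qquad\Delta W_2^*\delta_2=-\eta_{W,1}\chi_1\langle\delta_1,\delta_2\rangle\xi_0.$$
By Lemma 4 these are $\Theta(1)$ exactly when the two overlaps are, which power counting takes for granted.

An overlap can vanish. In Regime I with $L=1$, $\gamma=0$ and linear experts,
$$\langle h^0_0,h^0_2\rangle=\|h^0_0\|^2+\eta_{E,1}\eta_{{\rm out},0}\,\chi_0\chi_1\|x_0\|^2\|y_0\|^2 .$$
If the first step overshoots, so that $\chi_0\chi_1<0$, one value of $\eta_{E,1}$ makes this $o(1)$. Hence (b) cannot hold for all multipliers. We do not decide whether it holds for generic large ones.

We treat sigmoid routers, for which the MSSP table is stated. We do not treat softmax routers, minibatches, weight decay, or attention and normalization layers. The uniqueness claim for $\mu$P and the DMFT equations of Vankadara et al. are separate results that we do not address.

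## References

- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- L.-P. Chaintron, L. Chizat and J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.
- Z. Chen, G. Yang, Q. Zhao and Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565, 2025.
- L. Chizat and P. Netrapalli. The feature speed formula: a flexible approach to scale hyper-parameters of deep neural networks. *NeurIPS*, 2024.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
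- T. Jiang, B. Bordelon, C. Pehlevan and B. Hanin. Hyperparameter transfer with Mixture-of-Experts layers. arXiv:2601.20205, 2026.
- H. Peng et al. Complete-muE: optimal hyperparameter transfer and scaling for MoE models. arXiv:2605.23893, 2026.
- L. C. Vankadara, M. Haas, L. Hayward, S. Bordt and A. Breccia. How to scale Mixture-of-Experts: from $\mu$P to the Maximally Scale-Stable Parameterization. arXiv:2605.14200, 2026.
- G. Yang and E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
- G. Yang and E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
- G. Yang, J. Simon and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

## Appendix A. Preliminaries: Gaussian Queries

Beyond elementary probability, we use one published estimate. For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+\tau$ of $\sqrt m$ with probability at least $1-2e^{-\tau^2/2}$ (Davidson and Szarek, 2001). In particular, $Q_0,\bar U,\bar V$ have bounded operator norms.

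By (1), (2) and (4), a fixed number of steps uses these matrices and their adjoints only by applying them to boundedly many vectors. We call these vectors *queries*. A quantity is *known* if it is a function of $E_0$, $w_0$ and the answers received so far. Each $\Delta W_t$ is known by the time it is used. Reordering queries, or adding boundedly many, does not change the trajectory.

**Lemma 1.** Let $A$ be one of these matrices or its adjoint, of size $m\times k$ and entry variance $\alpha^2/k$. Let $e$ be a query and $e_\perp$ its component orthogonal to the earlier queries to $A$. Let $\Lambda$ be the span of the earlier queries to $A^*$.

- (i) $Ae=\mu+\alpha\|e_\perp\|Z+o(\|e\|)$, where $\mu=O(\|e\|)$ is known and $Z$ is standard Gaussian and independent of the past.
- (ii) $\|Ae\|\ge c\|e\|$.
- (iii) If $\|\cdot\|_q\le C\|\cdot\|$ on $\Lambda$, then $\|Ae\|_q\le C'\|e\|$.

*Proof.* Let $R$ be the span of the earlier queries to $A$. Given the past, $A$ is known except for its block $R^\perp\to\Lambda^\perp$. That block is still Gaussian, independently for different matrices. This follows by induction, since by rotation invariance a query reveals one column or one row of the block. With $P_\Lambda$ the projection onto $\Lambda$, we get
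$$Ae=A(e-e_\perp)+P_\Lambda Ae_\perp+\alpha\|e_\perp\|(Z-P_\Lambda Z).$$
As $\mathbb E\|P_\Lambda Z\|^2=O(1/m)$, this proves (i).

Now replace the queries to $A$, including $e$, by their Gram–Schmidt orthonormalization $e_1,\dots,e_j$. This reveals the same information. Then $Ae_i=\mu_i+\alpha Z_i+o(1)$ and $Ae_i-\alpha Z_i\in\Lambda$.

The vector $Z_i$ is asymptotically orthogonal to any known subspace of bounded dimension. So $Ae_i$ is at distance at least $\alpha/2$ from the span of its predecessors. The singular values of $A$ on $\operatorname{span}(e_1,\dots,e_j)$ therefore have product at least $(\alpha/2)^j$. Each is at most $C$, which gives (ii).

For (iii), $Z_i$ has bounded $q$-norm, and $Ae_i-\alpha Z_i$ is an $O(1)$ element of $\Lambda$. ∎

We use three terms for random vectors.

- A vector is *spread* if a fraction at least $c$ of its coordinates have modulus at least $c$.
- It is *noisy* if it equals $\mu+\nu Z+o(1)$, with $\mu=O(1)$ and $\nu\asymp1$ known and $Z$ a fresh standard Gaussian vector.
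- A vector $e$ computed from such noise is *new* if $e-e'$ is spread, with one constant $c$, for every $e'$ known before the noise was drawn.

Call an interval *admissible* if it is known, lies in $[-C,C]$ and has length at least $c$.

**Lemma 2.** Let $z$ be noisy, and let $\mathcal J$ be a known set containing a fraction at least $c$ of its indices.

- (i) Given admissible intervals $I_j$, we have $z_j\in I_j$ for a positive fraction of $j\in\mathcal J$.
- (ii) Suppose that for each $j\in\mathcal J$ a known function $F_j$ maps two admissible intervals to sets at distance at least $c$. If $e_j=F_j(z_j)$ whenever $z_j$ lies in one of them, then $e$ is new. In particular, $z$ is new.
- (iii) A new $O(1)$ vector is at distance at least $c$ from every previously known subspace of bounded dimension.

*Proof.* (i) By Chebyshev's inequality we may discard the few $j$ with $|\mu_j|$ large. For the rest, the events that $\mu_j+\nu Z_j$ lies in the middle half of $I_j$ are conditionally independent and have probability at least $c$. The $o(1)$ error moves only a vanishing fraction of these coordinates out of $I_j$.

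(ii) Given $e'$, apply (i) to the interval whose image is farther from $e'_j$.

(iii) Apply the definition to each point of a fixed-size net of a ball in the subspace. ∎

## Appendix B. Signal Propagation: Upper Bounds and Propagating Terms

This appendix allows arbitrary multipliers. If $s=0$, the backward pass at $t=0$ vanishes and the forward pass at $t=1$ repeats the first one, so we omit both. Let $T$ be the first time at which hidden weights have moved: $T=1$ if $s>0$, and $T=2$ if $s=0$.

For stacked vectors, put $\|e\|_+=\|e\|_4$ in Regime II and $\|e\|_+=\max_i\|e_i\|$ otherwise. In every regime,
$$\|r\|\le C\|a\|_+\|b\|_+ . \tag{5}$$

**Proposition 3.** For every $t$, the vectors $h^l,\psi,d^l,r$ are $O(1)$, and $u,a,v,b,g$ are $O(1)$ in $\|\cdot\|_+$. Moreover $h^l$, $J^*v$, $d^l$ and $J^*g$ are new. This last statement holds in every pass if $s>0$, and through the forward pass at $t=2$ if $s=0$.

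*Proof.* We induct along the computation.

*Upper bounds.* Given (3), (5) and the operator norm bounds, only $\|U_0h\|_+$ and $\|V_0^*d^l\|_+$ need attention. In Regimes I and III they are at most $C\|h\|$ and $C\|d^l\|$, because $M$ is fixed or the experts are tied. So in these regimes the upper bounds hold for all $t$ without further input.

In Regime II, the earlier vectors $g$ have bounded 4-norms. By Lemma 2(iii), each is at distance at least $c$ from the span of its predecessors. Hence $\|\cdot\|_4\le C\|\cdot\|$ on their span, and Lemma 1(iii) bounds $\|U_0h\|_4$. The vectors $v$ do the same for $\|V_0^*d^l\|_4$.

*New vectors.* By Lemmas 2(iii) and 1(i), a new query has a noisy answer. We check that each noisy answer produces the next new query. The induction starts from the Gaussian vectors $E_0x_0$ and, if $s>0$, $w_0$.

*Step 1: forward through a block.* Let $h$ be new. Query the router first, so that $p$ is known and, outside Regime I, $\psi$ is noisy. Since $\psi=O(1)$ and $K\asymp M$, we have $\operatorname{avg}p_i\ge c$. Next, $z=\bar Uh$ is noisy, and
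$$(J^*v)_j=F_j(z_j),\qquad F(\zeta)=J^*\big[p\,\varphi(\zeta+\Delta Uh)\big]\quad(\zeta\in\mathbb R).$$
We claim that $F_j'\ge c$ on a fixed unit interval for a positive fraction of $j$.

Let $e$ be the indicator of the coordinates where $|\Delta Uh|>B$. Its mean is at most $C/B^2$. If $\varphi'\ge c_0$ on a half-line, then $F'\ge J^*(c_0p-Ce)$ far enough along it. If $\varphi'$ is continuous and positive, then $F'\ge c_BJ^*[p(1-e)]$ on $[0,1]$, for some $c_B>0$. For a large constant $B$, either lower bound has bounded entries and mean at least $c$. This proves the claim.

By Lemma 2(ii), $J^*v$ is new. Hence $y=\bar VJ^*v+\Delta Vv$ and $h^l$ are noisy.

*Step 2: backward through a block.* Let $d^l$ be new, so that $z'=\bar V^*d^l$ is noisy. By (1),
$$(J^*g)_j=F_j'(z_j)\,z'_j+\text{a known term}.$$
The slopes $F'_j(z_j)$ are now known, and they are spread by Lemma 2(i). So $J^*g$ is new. If we query $Q_0^*r$ before $\bar U^*J^*g$, then $d^{l-1}$ is noisy.

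*Step 3: from one pass to the next.* By (2),
$$h^0_{t+1,j}=\text{a known term}-\frac{\eta_{E,t}}D\sum_{j'}x_{t+1,j'}\,\Psi_t(\dots,\chi_td^0_{t,j}x_{t,j'}).$$
Regard this as a function of the noisy coordinate $d^0_{t,j}$. For SGD it is affine, with slope $\Theta(1)$ by (A2) and (A3). For Adam, the earlier arguments are bounded for most $j$. For those $j$, $\Psi_t$ tends uniformly to $\pm c_t\ne0$ as its last argument tends to $\pm\infty$. By (A2), our function then has two different limits. In both cases Lemma 2(ii) makes $h^0_{t+1}$ new.

The same argument applies to $w_{t+1}=w_t-\eta_{{\rm out},t}\Psi_t(\dots,\chi_th^L_t)$. Here $\chi_t$ depends on the noise $Z$ in $h_t^L$. But $\langle w_t,Z\rangle=o(1)$, so replacing $\chi_t$ by a known number changes $w_{t+1}$ only by $o(1)$.

*Step 4: the zero readout.* If $s=0$, Step 3 does not apply to $w_2$, because the forward pass at $t=1$ brought no noise. This matters only for the later upper bounds in Regime II. There we show directly that $g_2$ is new in the last block, after which the induction resumes.

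Both $w_2$ and this block's $\Delta V_2$ are known before the first backward pass. Querying $w_2$ at that moment shows, by (A3), that $b_2$ is noisy and hence spread.

Now use a different order. Compute $b_2$ just before the forward pass at $t=2$, and in the last block query $U$ before $Q$. By Lemma 2(i), $\varphi'(u_2)b_2$ is spread. Since $\psi_2=O(1)$, every expert whose logit exceeds a large constant is active. For such experts, $g_{2,i}=\lambda\sigma(\psi_{2,i})\varphi'(u_{2,i})b_{2,i}$. Apply Lemma 2(ii) to the noisy vector $\psi_2$, with one coordinate per expert and two intervals above that constant. ∎

**Proof of part (a).** Proposition 3 and (3) bound everything except the per-expert terms. By (3),
$$\|\Delta V_ia_i\|\le C\sum_{t'<t}\|v_{i,t'}\|\|a_i\|,\qquad\|\Delta U_i^*g_i\|\le C\sum_{t'<t}\|g_{i,t'}\|\|g_i\|.$$
As in (5), their RMS over $i$ is $O(1)$. In Regimes I and III, $V_{i,0}$ and $U_{i,0}^*$ have bounded operator norms.

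In Regime II they are $N\times N_e$ Gaussian matrices with $N_e$ fixed and entry variance $\asymp M$. By the singular value estimate and a union bound over $i$, they multiply the norm of every vector by $\Theta(\sqrt M)$. This gives the exceptional upper bounds. It also gives the exceptional lower bounds once $a$, $\Delta a$ and $g$ are $\Theta(1)$. ∎

**Forward lower bounds.** Take $t=T$, or $t=2$ when $s>0$. By Step 1, the vectors $h^l$, $y$, $J^*u$ and $J^*v$ are new. Outside Regime I, so are $\psi$ and $\sigma(\psi)$. Hence all of them and their updates are $\Theta(1)$.

So is $J^*(p\Delta a)=J^*v-J^*(pa_0)$, because $p$ was known before the noise in $z$. It follows that $u,\Delta u,a,\Delta a$ are $\Theta(1)$. Lemma 1(ii) now gives the propagating terms $U_0\Delta h$, $V_0(p\Delta a)$ and, outside Regime I, $Q_0\Delta h$.

By Jensen's inequality,
$$\|\operatorname{avg}_ie_i\|^2\le\operatorname{avg}_i\|e_i\|^2. \tag{6}$$
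Since $p$ is bounded, a lower bound on an aggregate implies one on its per-expert terms. This covers $o$ and $V_{i,0}\Delta a_i$. In Regimes I and III, the vectors $o_{i,0}$ cost boundedly many extra queries at time $0$. Then $\operatorname{avg}p_i\Delta o_i=y-\operatorname{avg}p_io_{i,0}$ is noisy, which covers $\Delta o$.

**Backward aggregates.** If $s>0$, then $J^*g_0$ and $J^*g_1$ are new. So $U_0^*g_0$ and $U_0^*\Delta g_1$ are $\Theta(1)$ by Lemma 1(ii). If $s=0$, then $U_0^*\Delta g=U_0^*g$, which we treat below.

## Appendix C. Signal Propagation: Effective Terms

Put $\hat w=w_0$ if $s>0$, and $\hat w=-\Psi_0(\chi_0h_0^L)$ if $s=0$. Hats denote the backward pass at the initial hidden weights with readout $\hat w$. This pass does not depend on the rates, and it is a constant multiple of the first nonzero backward pass of training.

We also use the chain rule in the form
$$\langle\delta,e\rangle=\langle w,\dot h^L\rangle. \tag{7}$$
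Dots denote the derivative of the forward pass when the layer's output is perturbed in the direction $e$, with active sets held fixed. Within a block,
$$\dot\psi=Q\dot h,\qquad\dot u=U\dot h,\qquad\dot v=p\,\varphi'(u)\dot u+p'\dot\psi\,a,\qquad\dot y=V\dot v .$$

### C.1 The first gradients

**Lemma 4.** Every $\xi_0$ and every $\hat\delta$ is spread, with one exception. If $s>0$, then $\hat r=o(1)$ in Regimes I and III.

*Proof.* At initialization, $v=p\,J\varphi(z)$ and $\hat g=p\,J[\varphi'(z)z']$. So Steps 1 and 2 above cover everything but $\hat r$.

In Regime II, $v$ is spread, so a positive fraction of the experts have $p_i'\ge c$ and $\|a_i\|\asymp1$. For these, the noise in $\hat b$ contributes independent Gaussians of variance $\asymp1$ to $\langle a_i,\hat b_i\rangle$. Thus $\hat r$ is spread, as in Lemma 2(i).

In Regimes I and III, $\hat r_i=p_i'\langle\hat d^l,o_i\rangle$, and $o_i$ takes boundedly many values. If $s>0$, then (7) gives $\hat r=o(1)$, because $w_0$ is independent of $\dot h^L=O(1)$.

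Let $s=0$. It suffices to bound $|\langle\hat d^l,y\rangle|=|\operatorname{avg}p_i\langle\hat d^l,o_i\rangle|$ from below, so take $\dot h^l=y$. We claim that $\varrho:=\langle h,\dot h\rangle/\|h\|^2\ge c$ in every layer from $l$ on. In layer $l$ itself, $\langle h^l,y\rangle=\|y\|^2+o(1)$.

The weights of the next block are independent of its input $(h,\dot h)$. So $\dot z-\varrho z$ and $\dot\psi-\varrho\psi$ are conditionally centered Gaussian and independent of $(z,\psi)$. Write $J^*v=P\varphi(z)$ with $P=J^*p$. In Regime I, $\dot P=0$. In Regime III, $P$ is the scalar $\operatorname{avg}p_i$, and
$$\dot P=\varrho\operatorname{avg}p_i'\psi_i+o(1)\ge-o(1).$$
The inequality is clear if all active logits are nonnegative. Otherwise all inactive logits are negative, so the average is at least $\lambda\operatorname{avg}\sigma'(\psi_i)\psi_i$. That is $o(1)$, because $\sigma'$ is even.

With $X$ distributed as a coordinate of $z$, the law of large numbers and (A1) give
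$$\langle J^*v,J^*\dot v\rangle\ge\varrho\|P\|^2\,\mathbb E[X\varphi(X)\varphi'(X)]-o(1)\ge c.$$
The independent matrix $\bar V$ multiplies this inner product by a factor $\asymp1$, up to $o(1)$. Its outputs are asymptotically orthogonal to $h$ and $\dot h$. This proves the claim.

Finally, $h^L$ and $\dot h^L$ are linear combinations, with bounded coefficients, of boundedly many independent standard Gaussian vectors: one for $E_0$ and at most two per block. The law of large numbers holds uniformly in the coefficients. With $\varrho$ taken in layer $L$, it gives
$$\langle\hat w,\dot h^L\rangle=-\varrho\,\mathbb E[H\Psi_0(\chi_0H)]+o(1),\qquad H\sim\mathcal N(0,\|h^L\|^2).$$
This is $\Theta(1)$, because $\Psi_0$ preserves signs. ∎

### C.2 Continuity in the rates

Let the hidden multipliers of steps $0$ and $1$ tend to zero, while those of the readout stay at most $1$. Write $X\approx Y$ if, for each $\varepsilon>0$, small enough multipliers give $\|X-Y\|\le\varepsilon$ with probability tending to one.

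**Lemma 5.** Let $t=T$, or let $t\le2$ in Regimes I and III. Then $h^l,\psi,p,p',u,a,\varphi'(u),v$ are $\approx$ their initial values. If the backward pass at time $t$ is run with a readout $\approx\hat w$, then:

- In Regimes I and III, $\delta\approx\hat\delta$. Here $\hat w$ may be replaced by any $O(1)$ vector known after the first forward pass.
- In Regime II, $\langle\delta,e\rangle\approx\langle\hat\delta,e\rangle$ for every $e=O(1)$ computable without further adjoint queries. For the layers $Q$ and $U$ we also require $\|e\|_8=O(1)$.

*Proof.* By (3), the hidden updates tend to zero in operator norm. The only discontinuous operations are $\varphi'$ and top-$K$.

Given the block's input, the initial $z$ has i.i.d. Gaussian coordinates of variance $\asymp1$, and so does $\psi$ outside Regime I. So any interval of length $\varepsilon$ contains a fraction $O(\varepsilon)+o(1)$ of them. Hence $u\approx u_0$ implies $\varphi'(u)\approx\varphi'(u_0)$. Likewise, if $\psi\approx\psi_0$, then few logits cross the initial top-$K$ threshold. The new active set contains, or is contained in, the set of logits above that threshold, so it changes in few experts. In Regime I the offsets keep it fixed.

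Multiplying by bounded factors that are $\approx$ preserves $\approx$, provided that the initial vector has bounded 4-norm. The forward claim follows layer by layer.

The first forward pass has bounded moments of all orders, and $J^*v_0$ is spread. So by Lemma 1(iii), $\hat b$, $\hat g$ and $\hat r$ have bounded moments too.

In Regimes I and III, the upper bounds of Proposition 3 are uniform in the rates. The same layer-by-layer argument then applies to (1), using
$$|\langle a_i,b_i\rangle-\langle a_{i,0},\hat b_i\rangle|\le\|a\|_+\|b_i-\hat b_i\|+\|\hat b\|_+\|\Delta a_i\|.$$

In Regime II we use (7). So far, the only queries to $U_0^*$ and $Q_0^*$ are multiples of $\hat g$ and $\hat r$, which are spread and have bounded 8-norms. By Lemma 1(iii) and (3), the 8-norms of $u,a,\dot u,\dot\psi$ are therefore bounded uniformly in the rates. By Hölder's inequality and $\|e\|_4\le\|e\|^{1/3}\|e\|_8^{2/3}$, the products in $\dot v$ preserve $\approx$. So $\dot h^L$ is $\approx$ its value at the initial weights. ∎

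### C.3 The sign argument

**Proposition 6.** If all multipliers of steps $0$ and $1$ are small enough, then every layer with spread $\hat\delta$ satisfies
$$|\langle\delta_T,\Delta W_T\,\xi_T\rangle|\ge c. \tag{8}$$

*Proof.* A hidden layer has made exactly one nonzero update. Put $\kappa=\eta_{W,0}$ if $s>0$, and $\kappa=\eta_{W,1}\eta_{{\rm out},0}$ if $s=0$.

For both optimizers, $\Psi_0(G)$ and $\Psi_1(0,G)$ have the form $G/(c_1|G|+c_2)$ with $c_1\ge0$ and $c_2>0$. Also $\chi_1\approx\chi_0$ as the readout rate tends to zero. So the $(j,j')$ entry of $k\Delta W_T/\kappa$ has the sign of $-\chi_0\hat\delta_j\xi_{0,j'}$. Its modulus lies between $c\min(|\hat\delta_j\xi_{0,j'}|,1)$ and $C|\hat\delta_j\xi_{0,j'}|$, with constants independent of the rates.

Thus all terms of the double sum $\langle\hat\delta,\Delta W_T\xi_0\rangle$ have the same sign. Both vectors are spread, so
$$|\langle\hat\delta,\Delta W_T\xi_0\rangle|\ge c\kappa. \tag{9}$$

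The vector $e=\Delta W_T\xi_T/\kappa$ satisfies $|e|\le C|\hat\delta|$ and $e\approx\Delta W_T\xi_0/\kappa$. If $s>0$, then $w_T\approx\hat w$. If $s=0$, then $w_T/(\eta_{{\rm out},0}+\eta_{{\rm out},1})\approx\hat w$, because $\Psi_1(G,G)=\Psi_0(G)$. The backward pass is linear in the readout, so Lemma 5 turns (9) into (8).

For the readout, $\Delta w_T$ divided by the sum of its multipliers is $\approx-\Psi_0(\chi_0h_0^L)$. The pairing of that vector with $h_0^L\approx h_T^L$ again has terms of one sign. ∎

**Proof of part (b).** Since
$$\langle\delta,\Delta W\xi\rangle=\langle\Delta W^*\delta,\xi\rangle,$$
inequality (8) and the upper bounds make $\Delta W\xi$, $\Delta W^*\delta$, $\delta$ and $\xi$ all $\Theta(1)$ at time $T$. This gives the effective terms, the effective aggregates and the optimizer inputs. It also gives:

- the per-expert terms $\Delta V_ia_i$ and $\Delta U_i^*g_i$, by (6);
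- the gated term $p\,\Delta V^*d^l$, whose pairing with $a$ is $\langle d^l,\Delta Vv\rangle$;
- $Q_0^*r$ outside Regime I, by Lemma 1(ii);
- $\psi=\Delta Qh$ and the update of $\sigma(\psi)$ in Regime I;
- $f=\Delta f=\langle\Delta w,h^L\rangle$ when $s=0$.

Lemma 5 supplies the remaining hidden terms that contain initial weights. First, $V_0(p_Ta_0)\approx y_0=\Theta(1)$. Second, testing $g_T$ against $JJ^*\hat g$ shows that $J^*g_T=\Theta(1)$. This gives $U_0^*g_T$ by Lemma 1(ii), and its per-expert version by (6). Third, testing $d_T^l$ against $V_0(p_Tp_0\hat b)$ shows that $p_TV_0^*d^l_T=\Theta(1)$, since $\|p_0\hat b\|\ge c\|\hat g\|$. Together with Appendix B, this completes the case $s=0$.

For $s>0$, the term $w_0$ is $\Theta(1)$. The output and the routers of Regimes I and III remain, and only they need the ordering of the multipliers.

*The output.* In the last block at $t=1$,
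$$\langle w_0,\Delta h^L\rangle=\langle w_0,\Delta Vv_1\rangle+\langle w_0,\gamma\Delta h^{L-1}+V_0\Delta v\rangle .$$
By (9), the first term has modulus at least $c\eta_{V,0}$. The second tends to zero with the other hidden multipliers. So the readout's propagating update is $\Theta(1)$. It is in turn small compared with $\langle\Delta w,h_1^L\rangle$, and $f_0=o(1)$. Hence $\Delta f_1$ and $f_1$ are $\Theta(1)$.

*The router in Regimes I and III.* Fix small readout multipliers and let the hidden ones tend to zero. Compare with the run that has $s=0$ and is otherwise identical. Since $\langle w_0,h^L_t\rangle\approx0$, the increments $\Delta w_t$ of the two runs agree up to $\approx$ for $t\le2$.

By Lemma 4, $w_0$ contributes only $o(1)$ to $r$ at the initial weights. So $r_0=o(1)$, and by Lemma 5 the vectors $r_1,r_2$ of the two runs agree up to $\approx$. As $\Psi_1$ is Lipschitz, so do the operators $\Delta Q_2/\eta_{Q,1}$. In the run with $s=0$, the proof of Proposition 6 bounds $|\langle r_2,\Delta Q_2h_2\rangle|/\eta_{Q,1}$ from below, uniformly in the hidden multipliers. Therefore (8) holds for the router at $t=2$ in both runs, with the consequences listed above. ∎
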